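# Strong Semantic Watermarks Against Prompt-Blind Adversaries: An Information-Theoretic Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark is *strong* if it cannot be removed without lowering the quality of the output. Under mild assumptions, no watermark is strong against an adversary who knows the prompt. Yossef, Patashnik and Zamir suggested that an adversary who sees only the output is weaker, because it cannot tell requested content from content chosen by the model. We determine when this is true.

In our setting the prompt is drawn from a known distribution. The adversary is unbounded, knows the generator, and may replace the output by anything. We define a coefficient $\sigma$ that measures how well one can guess the prompt and regenerate. For every judge that compares quality scores, the least possible sum of false-positive rate and removal probability of a distortion-free watermark lies between $\sigma/2$ and $27(C^2\sigma)^{1/7}$, where $C$ measures the judge's leniency. For judges of bounded leniency, regeneration is therefore the only obstacle to strong watermarking, up to a polynomial loss. At a further cost polylogarithmic in the smallest prompt probability, the watermark withstands adversaries who hold the key.

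This construction uses the generator's probabilities and is not efficient. For schemes that select among $N$ samples, we show that the optimal worst-case removal probability at false-positive rate $\alpha$ is $\Theta(\log(1/\alpha)/\log N)$, when $\sigma\le N^{-10}$, $C=O(1)$ and $1/N\le\alpha\le1/\log N$. For prompts that specify a randomly chosen feature of the output, we give an efficient batch scheme that uses two samples per output. It is strong when independent generations rarely share such a feature.

## 1 Introduction

A watermark lets a provider recognize the outputs of its generative model. A distortion-free watermark does so without changing the output distribution, once we average over the key. The remaining difficulty is removal. Robustness theorems usually fix a metric, such as edit distance or distance between embeddings, and protect a ball around the output. An adversary has no reason to stay in that ball. It only needs a result that is as good as the original. Zhang et al. (2024) showed that an adversary who has the prompt, and who can test and perturb responses to it, can find such a result without the watermark.

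Often the party who strips a watermark did not write the prompt. It found an image or a document and wants to reuse it. Yossef, Patashnik and Zamir (2026) motivate their semantic watermark by this case. Some features of an output were requested and others were sampled. An adversary who cannot separate the two risks destroying the former when it changes the latter. They offer this as an informal argument. Their robustness lemma concerns non-adversarial edits under a given encoder.

Three issues stand between this argument and a theorem. First, the adversary can infer much of the prompt, and can often recognize features that nobody would request. Second, the detector does not know the prompt either. Third, it is unclear what a semantic feature is for a general generator, or which encoder would capture all attacks.

We resolve these issues by letting the *posterior distribution of the prompt* serve as the meaning of an output. The adversary cannot distinguish the true prompt from any other sample of this posterior. A rewrite that is likely to serve the true prompt must therefore serve many other plausible prompts, and a detector can look for those.

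One attack is always available: sample a prompt from the posterior and run the unwatermarked generator on it. We call this *regeneration*. Our main theorem shows that, for judges of bounded leniency, no other attack needs to be considered. If some distortion-free watermark resists regeneration, then some distortion-free watermark resists every prompt-blind attack, with polynomially related error.

Our results assume that the prompt is hidden and drawn from a distribution known to the scheme. They are as follows.

1. For every generator, we determine the optimal error of strong watermarking up to a polynomial, for judges of bounded leniency (Theorem 5). No metric on outputs is assumed. The construction is information-theoretic.
2. We extend the construction to adversaries who hold the key and a few bits about the prompt, and we make it statistically undetectable under key reuse (Theorem 6 and Corollary 7).
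3. We determine the price of black-box sampling when $\sigma$ is small. With $N$ candidates, the optimal worst-case removal probability decays only like $1/\log N$ (Theorem 8).
4. For prompts that specify a random feature on which independent generations rarely agree, we obtain efficient strong batch detection from two candidates per output (Theorem 9).

## 2 Related works

Distortion-free and undetectable watermarks were developed by Aaronson (2023), Kuditipudi et al. (2024) and Christ, Gunn and Zamir (2024). Pseudorandom codes add robustness to a bounded fraction of errors (Christ and Gunn, 2024). Lee and Chang (2026) treat adversaries with detector access inside a latent-space ball. Yossef et al. (2026) select among black-box samples using a hashed embedding, and prove that $\mathrm{TPR}\le N\cdot\mathrm{FPR}$ for every such selection. These robustness guarantees restrict the size of the edit. We restrict only what the adversary knows.

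Zhang et al. (2024) define strong watermarking and give a random-walk attack that uses prompt-dependent quality and perturbation oracles. Zhao et al. (2024) analyze removal by noising and reconstruction. Goonatilake and Ateniese (2026) study removal by resampling detail while keeping content. We prove a converse to attacks of this kind.

The closest positive result is that of Christ, Gunn, Malkin and Raykova (2024). They derive unremovability of a watermark in model weights from an assumption on the adversary's uncertainty about the original weights. Our uncertainty concerns the prompt, and our condition is both necessary and sufficient. Moulin and O'Sullivan (2003) study watermarking games with encoder side information, for memoryless hosts and additive distortion. Song and Shahabi (2025) ask about robustness against adversaries who hold the detection key. We achieve it in a different, information-theoretic model, which does not settle their question.

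Several of our tools are standard. Exponential races are the finite form of the Poisson functional representation (Li and El Gamal, 2018; Li and Anantharam, 2021). Our decoy prompts are weighted min-hashes (Broder, 1997). Our black-box scheme runs the selection rule of Yossef et al. inside a tournament (Dathathri et al., 2024). The main lemma uses the four-cycle counting familiar from quasirandomness (Chung, Graham and Wilson, 1989).

## 3 Preliminaries

A *model* consists of a distribution $\pi$ on a finite prompt set $\mathcal P$ and a generator $G(\cdot\mid p)$ on a finite output set $\mathcal X$. Let $\pi_{\min}=\min_p\pi(p)>0$ and $\mu(x)=\sum_p\pi(p)G(x\mid p)$. For $\mu(x)>0$, let $\pi_x$ be the posterior of the prompt given $x$, and set
$$w(p,x)=\frac{G(x\mid p)}{\mu(x)}=\frac{\pi_x(p)}{\pi(p)}.$$
Thus $w\le1/\pi_{\min}$, and $w$ has mean one over either $p\sim\pi$ or $x\sim\mu$. Logarithms are natural.

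A *scheme* has a random key $\kappa$ independent of the prompt, a keyed generator, and a detector that sees only the key and an output. It may depend on the model and on the judge defined below. It is *distortion-free* if, for every $p$, its output averaged over $\kappa$ has law $G(\cdot\mid p)$. Its false-positive rate is
$$\mathrm{FPR}=\max_{y\in\mathcal X}\Pr_\kappa[\mathsf{Detect}_\kappa(y)=1].$$

A *judge* is a predicate $J(p,x,y)\in\{0,1\}$ stating that $y$ is an acceptable substitute for $x$ under prompt $p$. It is *fair* if $J(p,x,y)+J(p,y,x)\ge1$ whenever $p$ can produce both $x$ and $y$. For any quality function $Q$ and tolerance $\Delta\ge0$, the judge that accepts when $Q(p,y)\ge Q(p,x)-\Delta$ is fair.

**Definition 1 (Removal probability).** Draw $P\sim\pi$ and a watermarked output $X$ for $P$. A prompt-blind adversary is any randomized map from $X$ to some $Y\in\mathcal X$. It *succeeds* if $J(P,X,Y)=1$ and $\mathsf{Detect}_\kappa(Y)=0$. We write $\mathrm{Rem}$ for the largest success probability.

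The adversary knows the model, the judge and the scheme. For a fair judge, taking $Y=X$ shows that $\mathrm{Rem}$ also bounds the miss rate on unedited outputs.

## 4 Prompt Ambiguity and Quality

If the output reveals the prompt, regeneration produces an independent sample and no watermark survives. Regeneration also succeeds if the prompt determines the output. One quantity captures both obstacles.

**Definition 2 (Regeneration coefficient).** Let $p,p'\sim\pi$ and $x,y\sim\mu$ be independent, and write
$$a=w(p,x),\qquad b=w(p,y),\qquad c=w(p',x),\qquad d=w(p',y).$$
With $0/0=0$, define
$$\sigma(x)=\mathbb E\left[\frac{abcd}{\max(a,b,c,d)}\,\middle|\,x\right],\qquad\sigma=\mathbb E\,\sigma(x).$$

The regeneration chain $P\to X\to P'\to Y$ has density $acd$. If $Y$ were instead a second sample for the true prompt, the density would be $abc$. Exchanging $x$ and $y$ gives $bcd$ and $abd$. The integrand is the minimum of these four densities, so $\sigma\in(0,1]$ is their common mass. When $w$ takes only one nonzero value, $\sigma$ is the probability that the true prompt could have produced the regenerated output.

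Some condition on the judge is also needed, since a judge that accepts everything allows the adversary to return a constant.

**Definition 3 (Slack).** Let $e_y(p)=\max\{w(p,x):\mu(x)>0,\ J(p,x,y)=1\}$, with $\max\emptyset=0$. For $C\ge1$, the judge has *slack at most $C$* if $\sum_p\pi(p)e_y(p)\le C$ for every $y\in\mathcal X$.

In words, an acceptable rewrite still points to the prompt nearly as well as the original did. The weights $\pi(p)e_y(p)/C$ depend on $y$ alone, sum to at most one, and are at least $\pi_x(p)/C$ whenever $y$ is acceptable.

For example, let $Q(p,y)=\log(\pi_y(p)/\pi(p))$ be the pointwise mutual information between prompt and output, where $\pi_y$ is any distribution if $\mu(y)=0$. With tolerance $\Delta$, this judge has slack at most $e^\Delta$. Making a judge stricter, for instance by also checking visual quality, cannot increase its slack.

Our efficient scheme and several examples use the following class of models.

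**Definition 4 (Description model).** Fix any distribution $\mu$ on $\mathcal X$ and any distribution $\mathcal D$ on finitely many feature maps $\phi$ with domain $\mathcal X$. The prompt is $(\phi,\phi(X^*))$ for independent $\phi\sim\mathcal D$ and $X^*\sim\mu$. On prompt $(\phi,v)$, the generator samples $\mu$ conditioned on $\phi=v$, and the judge accepts $y$ exactly when $\phi(y)=v$. We set
$$\tau=\Pr[\phi'(X)=\phi'(X')],$$
where $X,X'$ are independent generations for the same random prompt and $\phi'\sim\mathcal D$ is fresh.

Here $\pi_x$ is the law of $(\phi,\phi(x))$. The judge is fair and has slack $1$. The integrand in Definition 2 is at most $ab\min(c,d)$, whose mean is $\tau$, so $\sigma\le\tau$.

## 5 Method

Our detector asks whether a rewrite $y$ may serve a noticeable share of the prompts that could explain some marked output $x$. Prompts vary in how specific they are, so we also record how large $w(p,x)$ is on this share.

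Fix $s\in(0,1]$ and $\theta>0$. For a function $e:\mathcal P\to[0,\infty)$, define the *reach*
$$R_e(x)=\max\bigl\{t\ge0:\ \pi_x\{p:t\le w(p,x)\le e(p)\}\ge s\bigr\}.$$
We set $R_e(x)=0$ if there is no such $t$ or if $\sigma(x)>\theta$. We write $R_y$ for $R_{e_y}$. By maximality,
$$\pi_x\{p:R_e(x)<w(p,x)\le e(p)\}<s\qquad\text{whenever }\sigma(x)\le\theta.\tag{1}$$

For sampling we use the following standard *race identity*. Let $T_i$ be independent exponential variables with rates $\nu_i$, and let $f_i\ge0$ satisfy $\sum_i\nu_if_i=1$. Then the index minimizing $T_i/f_i$ equals $i$ with probability $\nu_if_i$, and the minimum is exponential with rate one.

**Algorithm 1: Watermarking with posterior detection.** The parameters are $s,\theta,L$.

1. *Key.* For each $x$ with $\mu(x)>0$, draw an independent exponential $T_x$ with rate $\mu(x)$.
2. *Generation.* On prompt $p$, return $\arg\min_xT_x/w(p,x)$.
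3. *Detection.* Flag $y$ if $T_x\le L\,R_y(x)$ for some $x$.

Algorithm 1 needs the generator's probabilities. With sampling access and the map $x\mapsto\pi_x$ as a semantic encoder, we can instead attach *decoy prompts* to each candidate. A decoy is a keyed sample from the candidate's posterior. We select a candidate whose decoys have high secret scores. The adversary cannot favor the true prompt over these decoys.

**Algorithm 2: Black-box watermarking with decoy prompts.** The parameters are $r,n,L,\beta$.

1. *Key.* For $j\in[r]$ and $p\in\mathcal P$, independently draw an exponential $T_{j,p}$ with rate $\pi(p)$ and a uniform $F_{j,p}\in[0,1]$. The $j$-th decoy of $x$ is $D_j(x)=\arg\min_pT_{j,p}/w(p,x)$.
2. *Generation.* Draw $n^r$ independent candidates. In round $j=1,\dots,r$, split the remaining candidates into consecutive groups of $n$. In each group, let $n_p$ count the members whose $j$-th decoy is $p$. Choose the occupied $p$ maximizing $(\log F_{j,p})/n_p$, and keep a uniform member with that decoy. Return the last remaining candidate.
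3. *Detection.* Flag $y$ if some $(j,p)$ has $T_{j,p}\le L\,e_y(p)$ and $F_{j,p}\ge1-\beta$.

In a description model, a decoy is obtained by evaluating one secret feature map. This gives an efficient scheme for batches.

**Algorithm 3: Two-candidate watermarking with batch detection.** The parameters are $B,\alpha$.

1. *Key.* Independently draw $\phi_1,\dots,\phi_B\sim\mathcal D$ and standard Gaussians $g(j,v)$. The decoys of $x$ are the $B$ pairs $(j,\phi_j(x))$.
2. *Generation.* Draw two candidates. Return the one with the larger sum of $g$ over its decoys, breaking ties uniformly.
3. *Detection.* Given $y_1,\dots,y_B$, let $\mathcal S$ be the union of their decoy sets. Flag the batch if $\sum_{\mathcal S}g\ge B\sqrt{2\log(1/\alpha)}$.

We treat $g$ as an ideal keyed function, as Yossef et al. do for their scores. Each output then costs $O(B)$ evaluations of feature maps and of $g$.

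## 6 Theoretical Guarantees

We first state the dichotomy. We then strengthen the adversary, and finally restrict the scheme to black-box sampling. Throughout, $K=2^{19}$.

**Theorem 5 (Regeneration determines strong watermarking).** *Fix any model.*

*(a) For every fair judge and every distortion-free scheme, regeneration succeeds with probability at least $\sigma/2-\mathrm{FPR}$.*

*(b) Let the judge have slack at most $C$, and let $0<\varepsilon\le1/e$. Algorithm 1 with $s=\varepsilon$, $\theta=\sigma/\varepsilon$ and $L=\log(1/\varepsilon)$ is distortion-free and satisfies*
$$\mathrm{Rem}\le3\varepsilon,\qquad\mathrm{FPR}\le KC^2\sigma L/\varepsilon^5.$$

*Consequently, for a fair judge of slack at most $C$,*
$$\frac\sigma2\ \le\ \inf_{\text{distortion-free schemes}}(\mathrm{FPR}+\mathrm{Rem})\ \le\ 27\,(C^2\sigma)^{1/7}.$$

The upper bound is useful whenever $C\ll\sigma^{-1/2}$. Section 7 shows that no such theorem can allow $C\ge2/\sigma$.

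The protection comes from the secrecy of the prompt, and it persists when the key is revealed.

**Theorem 6 (Adversaries who hold the key).** *In Theorem 5(b), take instead $s=\varepsilon/(L\Lambda)$, where $\Lambda=\log(L/(\varepsilon\pi_{\min}))$. Then*
$$\mathrm{FPR}\le KC^2\sigma L^5\Lambda^4/\varepsilon^5.$$
*An adversary who receives $X$, the key, and $\ell$ further bits that may depend arbitrarily on the prompt succeeds with probability at most $2^{\ell+2}\varepsilon$.*

The $\ell$ bits may be the answers to $\ell$ adaptive queries to $J(P,X,\cdot)$. So when $C$ and $\log(1/\pi_{\min})$ are $\sigma^{-o(1)}$, an attack that consults the judge needs $\Omega(\log(1/\sigma))$ queries.

Call a scheme *statistically undetectable* if no observer without the key can distinguish it from $G$ with non-negligible advantage, using polynomially many adaptively chosen prompts.

**Corollary 7 (Dichotomy).** *Consider models and fair judges indexed by $\lambda$, whose slack and $\log(1/\pi_{\min})$ are polynomially bounded. The following are equivalent.*

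1. *$\sigma$ is negligible.*
2. *Some distortion-free scheme has negligible FPR, and regeneration succeeds against it with negligible probability.*
3. *Some distortion-free, statistically undetectable scheme has negligible FPR, and every adversary with the key and $O(\log\lambda)$ bits about the prompt succeeds against it with negligible probability.*

We next turn to black-box sampling. A *selection scheme* draws at most $N$ independent samples from $G(\cdot\mid p)$ and returns one of them. In the next two theorems, the adversary does not hold the key.

**Theorem 8 (The price of black-box selection).** *Let $N\ge3$ and $0<\alpha\le1/16$.*

*(a) If $\sigma\le N^{-10}$ and the judge has slack at most $C$, Algorithm 2 gives a distortion-free selection scheme with $\mathrm{FPR}\le\alpha$ and*
$$\mathrm{Rem}=O\!\left(\frac{\log(C\alpha^{-1}\log N)}{\log N}\right).$$

*(b) There are description models with arbitrarily small $\sigma$ in which every selection scheme with $\mathrm{FPR}\le\alpha$ has*
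$$\mathrm{Rem}\ge\min\left\{\frac12,\frac{\log(1/\alpha)}{8\log N}\right\}.$$

The bounds match up to a constant when $C=O(1)$ and $1/N\le\alpha\le1/\log N$. Removal probability $\delta$ then costs $(1/\alpha)^{\Theta(1/\delta)}$ candidates. The bound of Yossef et al., which has no adversary, requires only order $1/\alpha$. Batch detection avoids this cost.

**Theorem 9 (Efficient strong batch detection).** *Fix a description model, $0<s\le1$, $0<\alpha\le1/2$ and an integer $B\ge1000\log(1/\alpha)/s^2$. Algorithm 3 is distortion-free and flags each fixed batch with probability at most $\alpha$. Suppose an adversary sees $B$ outputs, generated under one key from independent hidden prompts, and rewrites them jointly. The probability that at least $sB$ rewrites are acceptable and the batch is not flagged is at most $4\alpha+3B^3\sqrt\tau$.*

## 7 Examples

**Independent components.** Suppose prompts and outputs consist of $k$ independent components, each following a fixed model. Any ambiguity in a component is then enough.

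**Corollary 10 (A zero–one law).** *Suppose two component prompts with different output distributions can produce a common output. Then there is $\vartheta<1$ such that, for every $k$ and every judge of slack at most $\vartheta^{-k/4}$, some distortion-free scheme has $\mathrm{FPR}+\mathrm{Rem}\le27\vartheta^{k/14}$. If there are no two such prompts, then $\mathrm{FPR}+\mathrm{Rem}\ge1/2$ for every $k$, every fair judge and every distortion-free scheme.*

*Proof.* The minimum of the four densities following Definition 2 is at most their geometric mean $(abcd)^{3/4}$, which factors over components. Hence $\sigma\le\vartheta^k$, where $\vartheta=\mathbb E(abcd)^{3/4}$ for one component. In the first case the densities $acd$ and $abc$ differ, so the AM–GM inequality gives $\vartheta<1$.

In the second case, the prompts split into classes with identical output distributions, and different classes have disjoint supports. The same holds for the product. On a class of probability $q$ we have $w=1/q$, so the class contributes $q^4\cdot q^{-3}=q$ to $\sigma$. Thus $\sigma=1$. Theorem 5 gives both claims. ∎

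**Correlated attributes.** Let $\mu$ be any distribution on vectors of $k$ attributes, and let the user request each attribute independently with probability $\rho$. This is a description model. If $d_{\mathrm H}$ denotes Hamming distance, then for every $\delta>0$,
$$\sigma\le\tau=\mathbb E(1-\rho)^{d_{\mathrm H}(X,X')}\le e^{-H}+e^{-\rho\delta k},\qquad H=-\log\Pr[d_{\mathrm H}(X,X')\le\delta k].$$
Here $H$ is the Hamming version of the semantic entropy of Yossef et al., with the collision probability averaged over prompts. In this model, high semantic entropy at a large radius protects against all prompt-blind attacks.

**A lenient judge.** Let $\mu$ be uniform on $[m]^m$, and let $\phi$ read a uniformly random coordinate. Then $w\in\{0,m\}$ and $\sigma\le\tau\le2/m$. The judge that accepts everything has slack $m\le2/\sigma$. For this judge, a constant rewrite succeeds with probability at least $1-\mathrm{FPR}$.

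## 8 Organization of the Appendices

Appendix A analyzes regeneration. Appendix B proves the main lemma, which bounds the average reach of any rewrite. Appendix C uses it to complete Theorem 5 and to prove Theorem 6 and Corollary 7. Appendix D proves both parts of Theorem 8, and Appendix E proves Theorem 9.

## 9 Limitations and Future Work

- **The prompt must be hidden.** We give no protection against the author of the prompt. Our removal bounds average over $\pi$, which must reflect what the adversary knows.
- **Computation.** Algorithms 1 and 2 search the output space and the prompt space, respectively, and use exact posteriors. Only Algorithm 3 is efficient. A computational version of the dichotomy remains open.
- **Parameters.** We do not know the best exponent in Theorem 5. We have not measured $\sigma$ or the slack for deployed generators and human judges.
- **Forgery.** The false-positive bounds concern outputs chosen independently of the key. An adversary who holds the key can create watermarked content.

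## 10 Conclusion

Uncertainty about the prompt can make a watermark unremovable, with no bound on the adversary's edits or computation. For fair judges of bounded slack, one coefficient decides whether this is possible, and regeneration is the attack that succeeds when it is not. The posterior over prompts supplies the semantic representation that the watermark needs.

## Appendix A. The Regeneration Attack

We restrict attention to the mass shared by the four densities. On this mass the rewrite is exchangeable with the original, and it is dominated by a fresh sample that is independent of the key.

*Proof of Theorem 5(a).* The adversary draws $P'\sim\pi_X$ and $Y\sim G(\cdot\mid P')$. Expectations below are over the independent variables of Definition 2. By distortion-freeness, $(P,X,P',Y)$ has density $acd$. Let
$$h=\frac{abcd}{\max(a,b,c,d)},\qquad\nu(p,x,y)=\Pr[\mathsf{Detect}_\kappa(y)=1\mid P=p,X=x].$$
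Since $h\le acd$ and $h\le abc$, the success probability is
$$\mathbb E[acd\,J\,(1-\nu)]\ge\mathbb E[hJ(1-\nu)]\ge\mathbb E[hJ]-\mathbb E[abc\,\nu].$$
Exchanging $x$ and $y$ preserves $h$, and $h>0$ implies that $p$ can produce both outputs. Fairness therefore gives $\mathbb E[hJ]\ge\sigma/2$.

For the last term, $c$ averages to one over $p'$. Since the key is independent of the prompt,
$$\sum_x\mu(x)w(p,x)\nu(p,x,y)=\Pr[\mathsf{Detect}_\kappa(y)=1]\le\mathrm{FPR}.$$
Finally, $b$ averages to one over $y$. Hence $\mathbb E[abc\,\nu]\le\mathrm{FPR}$. ∎

## Appendix B. Every Rewrite Has Small Reach

The coefficient $\sigma$ concerns only pairs of genuine outputs. The next lemma turns it into a bound for an arbitrary function $e$, and hence for any rewrite. The bound does not depend on the number of prompts or outputs, or on the range of $w$.

**Lemma 11 (Average reach).** *If $\sum_p\pi(p)e(p)\le C$, then*
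$$\sum_x\mu(x)R_e(x)\le KC^2\theta/s^4.$$

*Proof.* For $j\in\mathbb Z$, let $w_j=w\cdot\mathbf 1\{2^j\le w<2^{j+1}\}$, and define
$$V_j=\{p:e(p)\ge2^j\},\qquad v_j=2^j\pi(V_j),\qquad u_j(x)=\sum_{p\in V_j}\pi(p)w_j(p,x).$$
Summing a geometric series for each $p$ gives $\sum_jv_j\le2C$. Hence $\sum_jv_j^2\le4C^2$.

*One scale.* For $h>0$, let $A=A_j(h)=\{x:\sigma(x)\le\theta,\ u_j(x)\ge h\}$. We claim that
$$2^j\mu(A)\le2\theta v_j^2/h^4.\tag{2}$$
Put $k(x,x')=\sum_p\pi(p)w_j(p,x)w_j(p,x')$. By Cauchy–Schwarz over $p$,
$$h^2\mu(A)^2\le\Bigl(\sum_{p\in V_j}\pi(p)\sum_{x\in A}\mu(x)w_j(p,x)\Bigr)^2\le\pi(V_j)\sum_{x,x'\in A}\mu(x)\mu(x')k(x,x').$$
Expanding $\sum_{x'}\mu(x')k(x,x')^2$ gives the conditional mean of $abcd$ given $x$, restricted to tuples whose four factors lie in $[2^j,2^{j+1})$. It is therefore at most $2^{j+1}\sigma(x)$. By Cauchy–Schwarz over $x'$, every $x\in A$ satisfies
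$$\sum_{x'\in A}\mu(x')k(x,x')\le\sqrt{\mu(A)\,2^{j+1}\theta}.$$
Thus $h^2\mu(A)^2\le\pi(V_j)\mu(A)^{3/2}\sqrt{2^{j+1}\theta}$. Squaring and rearranging proves (2).

*Combining the scales.* Let $\gamma_m=(1-2^{-1/5})2^{-m/5}$ for $m\ge0$, so that $\sum_m\gamma_m=1$. Suppose $2^i\le R_e(x)<2^{i+1}$. Then $\sigma(x)\le\theta$ and $\sum_{m\ge0}u_{i+m}(x)\ge s$. Hence $x\in A_{i+m}(s\gamma_m)$ for some $m$. It follows that, for all $x$,
$$R_e(x)\le\sum_{m\ge0}\sum_{j\in\mathbb Z}2^{j-m+1}\,\mathbf 1\{x\in A_j(s\gamma_m)\}.$$
Averaging over $\mu$ and applying (2),
$$\sum_x\mu(x)R_e(x)\le\frac{16C^2\theta}{s^4}\sum_{m\ge0}\frac{2^{-m}}{\gamma_m^4}=\frac{16}{(1-2^{-1/5})^5}\cdot\frac{C^2\theta}{s^4}.$$
The constant is less than $2^{19}$. ∎

## Appendix C. Proof of Strong Watermarking

We first record three properties of Algorithm 1. The race identity shows that it is distortion-free, so $X\sim\mu$. With $\theta=\sigma/\varepsilon$ and $L=\log(1/\varepsilon)$, Markov's inequality and the race identity give
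$$\Pr[\sigma(X)>\theta]\le\varepsilon,\qquad\Pr[T_X>L\,w(P,X)]=\varepsilon.\tag{3}$$
Finally, $\Pr[T_x\le t]\le\mu(x)t$, so a union bound and Lemma 11 give
$$\mathrm{FPR}\le L\max_y\sum_x\mu(x)R_y(x)\le KC^2\theta L/s^4.\tag{4}$$
This is the claimed false-positive bound in both Theorem 5(b) and Theorem 6.

*Proof of Theorem 5(b).* Suppose the adversary succeeds and neither event in (3) occurs. Acceptance gives $w(P,X)\le e_Y(P)$. Since $Y$ is not flagged, $L\,R_Y(X)<T_X\le L\,w(P,X)$. Therefore
$$R_Y(X)<w(P,X)\le e_Y(P).$$
Given $(X,Y)$, the prompt has law $\pi_X$. By (1), the probability that this display holds and $\sigma(X)\le\theta$ is at most $s=\varepsilon$. Hence $\mathrm{Rem}\le3\varepsilon$.

For the last assertion of Theorem 5, take $\varepsilon=(KC^2\sigma)^{1/7}$. If $\varepsilon\le1/e$, then $L\le1/\varepsilon$ gives $\mathrm{FPR}\le\varepsilon$, so the total error is at most $4\varepsilon\le27(C^2\sigma)^{1/7}$. Otherwise this bound exceeds one, and a detector that never flags attains it. ∎

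When the key is known, the prompt no longer has law $\pi_X$ given the adversary's view. We instead bound the prior probability of the prompts on which each rewrite succeeds.

*Proof of Theorem 6.* First let $\ell=0$. The variable $\min_xT_x$ is exponential with rate one, so $\Pr[T_X<\varepsilon]\le\varepsilon$. Exclude this event and the two events in (3), at a total cost of $3\varepsilon$.

Fix the key and the adversary's coins. The prompt still has law $\pi$. Let $y_x$ be the adversary's answer to $x$. If it succeeds with $X=x$ outside the excluded events, then
$$\sigma(x)\le\theta,\qquad\varepsilon\le T_x\le L/\pi_{\min},\qquad T_x/L>R_{y_x}(x),$$
and the prompt belongs to
$$\Gamma_x=\{p:T_x/L\le w(p,x)\le e_{y_x}(p)\}.$$
For such $x$, (1) gives $\pi_x(\Gamma_x)<s$. Since $\pi(p)=\pi_x(p)/w(p,x)$, we get $\pi(\Gamma_x)\le sL/T_x$. The density of $T_x$ is at most $\mu(x)$. Averaging over the key, the remaining success probability is at most
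$$\sum_x\mu(x)\int_\varepsilon^{L/\pi_{\min}}\frac{sL}{t}\,dt=sL\Lambda=\varepsilon.$$
The total is $4\varepsilon$. For general $\ell$, an adversary without the extra bits can guess them uniformly, and is right with probability $2^{-\ell}$. ∎

*Proof of Corollary 7.* Statement 3 implies statement 2, and statement 2 implies statement 1 by Theorem 5(a).

Assume statement 1. For large $\lambda$, apply Theorem 6 with $\varepsilon=\sigma^{1/10}$. Let the new key consist of $M=\lceil\sigma^{-1/4}\rceil$ independent keys. Each generation uses a uniformly random one of them, and the detector flags if any of them flags. This scheme is distortion-free. Its false-positive rate is at most $MKC^2\sigma^{1/2}L^5\Lambda^4$, which is negligible.

As long as no key index repeats, each answer is a fresh sample from $G(\cdot\mid p)$, even for adaptively chosen prompts. The distinguishing advantage with $q$ queries is therefore at most $q^2/M$.

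A successful rewrite must evade the key that was used. Theorem 6 applies even if the adversary is told all the keys and which one was used. Its success probability is at most $2^{\ell+2}\sigma^{1/10}$, which is negligible for $\ell=O(\log\lambda)$. ∎

## Appendix D. Black-Box Selection

A decoy can receive a high score only if it separates its candidate from the others. We show that this usually holds for decoys that are at least as specific as the true prompt. By the race identity, $D_j(x)$ has law $\pi_x$ for each fixed $x$.

**Lemma 12 (Specific decoys rarely collide).** *Let $X,X'$ be independent generations for $P\sim\pi$, all independent of the key. Then*
$$\Pr\bigl[D_j(X)=D_j(X')\ \text{and}\ w(D_j(X),X)\ge w(P,X)\bigr]\le21\sigma^{1/8}.$$

*Proof.* Let $\eta=(K\sigma)^{1/8}$. We may assume $\eta\le1$. Given $(P,X,X')$, the probability is at most
$$\sum_{p:\,w(p,X)\ge w(P,X)}\min\{\pi_X(p),\pi_{X'}(p)\}.$$
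Set $e=w(\cdot,X')/\eta$, which has mean $1/\eta$ under $\pi$. Prompts with $w(p,X)>e(p)$ satisfy $\pi_{X'}(p)<\eta\,\pi_X(p)$, so they contribute at most $\eta$. The others contribute at most
$$U=\pi_X\{p:w(P,X)\le w(p,X)\le e(p)\}.$$

Define the reach with $s=\eta$ and $\theta=\sigma/\eta$. If $U\ge\eta$, then either $\sigma(X)>\theta$ or $w(P,X)\le R_e(X)$. The first event has probability at most $\eta$. Given $(P,X')$, Lemma 11 bounds the probability of the second by
$$\sum_x\mu(x)w(P,x)\mathbf 1\{w(P,x)\le R_e(x)\}\le\sum_x\mu(x)R_e(x)\le K\sigma/\eta^7=\eta.$$
Hence $\mathbb EU\le3\eta$, and the total is at most $4\eta\le21\sigma^{1/8}$. ∎

We use the following property of the selection rule in one group (Yossef et al., 2026, lemma "Gumbel selection over occupied codes"). For fixed decoys and independent uniform scores, an occupied $p$ is chosen with probability $n_p/n$. Given that it is chosen, its score is below $t\in[0,1]$ with probability $t^{n/n_p}$.

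*Proof of Theorem 8(a).* For an integer $r\ge1$, set
$$L=\log(r(r+1)),\qquad\beta=\frac{\alpha}{rLC},\qquad n=\lceil L/\beta\rceil.$$
A union bound gives $\mathrm{FPR}\le rLC\beta=\alpha$.

*The tournament.* Condition on the prompt, the candidates and all $T_{j,p}$. Different rounds use independent scores. Given the earlier rounds, a remaining candidate wins its next group with probability $1/n$. The final winner's index is therefore uniform.

This proves distortion-freeness. It also shows that, given $P$, the winner $X$ and the other candidates are independent samples from $G(\cdot\mid P)$, independent of the $T_{j,p}$.

Suppose no other candidate shares a given candidate's $j$-th decoy. If that candidate reaches round $j$, it wins with a score below $1-\beta$ with probability $(1-\beta)^n/n$. Each other round contributes a factor of exactly $1/n$. So, given that this candidate is the final winner, its $j$-th score is below $1-\beta$ with probability $(1-\beta)^n\le e^{-L}$.

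*The adversary.* Write $D_j=D_j(X)$. Call $j$ *useful* if
$$w(P,X)\le w(D_j,X)\le e_Y(D_j).$$
Given $(X,Y)$, the prompts $P,D_1,\dots,D_r$ are independent with law $\pi_X$. Suppose $Y$ is acceptable and no index is useful. Then, among those of the $r+1$ samples $p$ that satisfy $w(p,X)\le e_Y(p)$, the sample $P$ is the unique maximizer of $w(\cdot,X)$. By exchangeability, this has probability at most $1/(r+1)$.

If some $j$ is useful, then $(j,D_j)$ triggers the detector unless one of the following occurs.

- For some $j$, $T_{j,D_j}>L\,w(D_j,X)$. This has probability at most $re^{-L}$.
- For some $j$, the decoy $D_j$ is unshared and $F_{j,D_j}<1-\beta$. This has probability at most $re^{-L}$.
- For some $j$, the decoy $D_j$ is shared and $w(D_j,X)\ge w(P,X)$. By Lemma 12, this has probability at most $21rn^r\sigma^{1/8}$.

Thus
$$\mathrm{Rem}\le\frac3{r+1}+21rn^r\sigma^{1/8}.$$

*Parameters.* Let $n_0=\lceil4C\alpha^{-1}\log^3N\rceil$ and $r=\lfloor\log N/\log n_0\rfloor$. If $r=0$, the claimed bound is trivial. Otherwise $r\le\log N$ and $L\le2r$, so $n\le n_0$ and $n^r\le N$. Since $\sigma\le N^{-10}$, we obtain
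$$\mathrm{Rem}\le\frac{3\log n_0}{\log N}+21N^{-1/4}\log N,$$
which has the stated order. ∎

*Proof of Theorem 8(b).* Use the description model in which $\mu$ is uniform on $[m]^m$ and $\phi$ reads a uniformly random coordinate. Then $\sigma\le2/m$. Let $s=\min\{1,\log(1/\alpha)/(4\log N)\}$. The adversary keeps each coordinate independently with probability $s$ and resamples the others uniformly. Condition on the event that it keeps the requested coordinate. This event has probability $s$, is independent of $(\kappa,P,X)$, and makes $Y$ acceptable.

Fix the key and the prompt. The law of $X$ is at most $N\,G(\cdot\mid P)$ pointwise. On the $m-1$ free coordinates, its relative entropy from uniform is therefore at most $\log N$. By the chain rule, this relative entropy equals $\sum_i\delta_i$, where $\delta_i=\log m-H(X_i\mid X_{<i})$.

Conditioning on fewer coordinates cannot lower entropy. So, given the set $S$ of kept free coordinates, the relative entropy of $Y$ from $G(\cdot\mid P)$ is at most $\sum_{i\in S}\delta_i$. By convexity, it is at most $s\log N$ after averaging over $S$.

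Now average over the key and the prompt. Let $q$ be the probability that $Y$ is flagged. A fresh sample from $G(\cdot\mid P)$ is flagged with probability at most $\alpha$, so data processing gives
$$q\log(1/\alpha)-\log2\le s\log N\le\tfrac14\log(1/\alpha).$$
Since $\alpha\le1/16$, we get $q\le1/2$. The adversary succeeds with probability at least $s/2$. ∎

## Appendix E. Efficient Batch Detection

Unless decoys collide, the released outputs carry no information about the secret feature maps. The adversary then preserves those maps about as often as it preserves the users' maps.

*Proof of Theorem 9.* Replacing $g$ by $-g$ reverses every strict comparison, so each candidate is returned with probability $1/2$. This proves distortion-freeness. Put $t=B\sqrt{2\log(1/\alpha)}$. For a fixed batch and fixed maps, the statistic is a centered Gaussian with variance $|\mathcal S|\le B^2$. It reaches $t$ with probability at most $\alpha$.

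*An ideal experiment.* Give each of the $2B$ candidates its own $B$ independent Gaussian scores. This experiment can be coupled to agree with the real one unless two candidates share a decoy. In it, the winners $X_i$ and losers $X_i'$ are independent generations given the prompts. The secret maps and the scores, listed with each winner first, are independent of each other and of the prompts, candidates and rewrites $Y_i$.

Two candidates agree under $\phi_j$ with probability at most $\tau$. For a common prompt this is the definition of $\tau$, and for independent prompts it follows from Jensen's inequality. Also, $X_k'$ is independent of the rewrites given its prompt $P_k$. Hence
$$\Pr[\phi_j(Y_i)=\phi_j(X_k')]\le\mathbb E\max_vG(\phi_j=v\mid P_k)\le\mathbb E\Bigl(\sum_vG(\phi_j=v\mid P_k)^2\Bigr)^{1/2}\le\sqrt\tau.$$
Outside an event of probability at most $2B^3\tau+B^3\sqrt\tau\le3B^3\sqrt\tau$, no two candidates share a decoy, and $\mathcal S$ contains no decoy of a loser.

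*Acceptable rewrites preserve decoys.* Let $a_i$ be the fraction of indices $j$ with $\phi_j(Y_i)=\phi_j(X_i)$. Condition on all $X_i$ and $Y_i$ in the ideal experiment. The $B$ users' maps and the $B$ secret maps are then independent samples from $\mathcal D$. The accepted fraction and $B^{-1}\sum_ia_i$ have the same mean, and each is an average of $B$ independent variables in $[0,1]$. By Hoeffding's inequality, except with probability $2e^{-2Bs^2/9}\le2\alpha$, an accepted fraction of at least $s$ implies $\sum_ia_i\ge sB/3$.

*Preserved decoys give a signal.* Let $u=(1,\dots,1,-1,\dots,-1)/\sqrt{2B}$, with $B$ entries of each sign. The scores of pair $i$ form a standard Gaussian vector conditioned to have positive inner product with $u$. By reflection, we may write them as $\xi_i+W_iu$, where $\xi_i$ is standard Gaussian and $W_i=2\max\{-\langle\xi_i,u\rangle,0\}$. Then $\mathbb EW_i=\sqrt{2/\pi}$ and $\mathbb EW_i^2=2$, where $\pi$ now denotes the usual constant.

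Condition on the prompts, candidates, rewrites and maps, outside the collision event and with $\sum_ia_i\ge sB/3$. Elements of $\mathcal S$ that belong to no candidate have fresh Gaussian scores. The statistic is therefore at least
$$Z+\sqrt{B/2}\,\sum_ia_iW_i,$$
where $Z$ is a centered Gaussian of variance at most $B^2$. We have $Z\ge-t$ except with probability $\alpha$.

Independent nonnegative variables $U_i$ satisfy
$$\Pr\Bigl[\sum_iU_i\le\sum_i\mathbb EU_i-z\Bigr]\le\exp\Bigl(-\frac{z^2}{2\sum_i\mathbb EU_i^2}\Bigr),$$
by the Chernoff bound and $e^{-v}\le1-v+v^2/2$ for $v\ge0$. Apply this to $U_i=a_iW_i$, with $z$ equal to half the mean of their sum. Except with probability $e^{-sB/(24\pi)}\le\alpha$, we obtain $\sum_ia_iW_i\ge\sqrt{2/\pi}\,sB/6$. The statistic is then at least
$$\frac{sB^{3/2}}{6\sqrt\pi}-t\ge t,$$
because $B\ge1000\log(1/\alpha)/s^2$. Summing the failure probabilities gives $4\alpha+3B^3\sqrt\tau$. ∎
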